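\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\rk}{\operatorname{rk}}

\title{Defying Dimensions Modulo Large Composites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Grolmusz showed that, modulo a fixed non-prime-power $m$, a 1-a-strong
representation of the product of two $n\times n$ matrices takes only
$n^{o(1)}$ multiplications, and that of a matrix can be recovered linearly
from $n^{o(1)}$ linear forms. We determine how fast $m$ may grow with $n$.
Both statements hold for every non-prime-power $m$ with $\log m=n^{o(1)}$.
Conversely, if $m$ is the product of two distinct primes of equal bit length,
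taken outside a set of primes of relative density zero, then either statement
forces $\log m=n^{o(1)}$.
\end{abstract}

\section{Introduction}

Over a field, a general matrix cannot be recovered from fewer linear forms
than it has entries. Grolmusz \cite{G-defy} found that modulo 6 it can, if the
recovered entries may contain surplus terms, each of which vanishes modulo 2
or modulo 3. Such an output is called a 1-a-strong representation. In this
sense an $n\times n$ matrix can be stored in $n^{o(1)}$ residues, and two
matrices can be multiplied with $n^{o(1)}$ multiplications.

The same holds for every fixed modulus $m$ that is not a prime power, but the
$o(1)$ depends on $m$. Here we ask how far the results extend when $m$ grows
with $n$. Is the phenomenon confined to small primes? Does it survive when $m$
is the product of two primes much larger than $n$?

Both tasks are governed by $t_m(n)$, the least number of bilinear
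multiplications in a 1-a-strong representation of the length-$n$ dot-product
modulo $m$. The Chinese Remainder Theorem alone gives
$t_m(n)\le\lceil\sqrt n\,\rceil$. With logarithms to base 2, we prove the
following.

\begin{itemize}
\item For every $\varepsilon>0$ there is a $C$, depending only on
$\varepsilon$, such that
$$t_m(n)\le n^{\varepsilon}(\log m)^{C}$$
for all $n$ and all non-prime-power $m$ (Theorem \ref{upper}). So the
$n^{o(1)}$ bounds hold for all such moduli up to $2^{n^{o(1)}}$.

\item For any two distinct $b$-bit primes $p,q$ outside an exceptional set of
at most $b2^{b/2}$ primes,
$$t_{pq}(n)\ge\min\{\sqrt n,\ \gamma b^{1/4}\}$$
for all $n$, where $\gamma>0$ is an absolute constant (Corollary
\ref{almost}). For these moduli, $n^{o(1)}$ multiplications or stored linear
forms suffice {\em if and only if} $\log m=n^{o(1)}$ (Theorem \ref{main}).

\item For every integer $P\ge2$ with $\log P=n^{o(1)}$, there is an $n$-vertex
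graph whose minrank is $n^{o(1)}$ in each characteristic dividing $P$, and
$n^{1-o(1)}$ over every other field (Corollary \ref{minrank}).
\end{itemize}

The gain is in the range of moduli. For a fixed $m$ we do not improve the
bounds of \cite{G-defy}.

\subsection{Earlier Results: Small Primes}

The results of \cite{G-defy} come from a representation of the dot-product
\cite{G-mtx}. That is obtained from a 0-a-strong representation of
$S_n^2(x,y)=\sum_{i\ne j}x_iy_j$ \cite{G-sym}, which uses the polynomial of
Barrington, Beigel and Rudich \cite{BBR}. Closely related matrices appear in
the work of Frankl and Wilson \cite{FW} and Alon \cite{Alon}. Lubetzky and
Stav \cite{LS} used them to separate the minranks in two fixed characteristics
by $n^{o(1)}$ against $n^{1-o(1)}$.

These constructions test a distance or an intersection size modulo a power of
a prime $p$, with a polynomial of degree at least $p-1$. In \cite{G-sym} the
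distance is taken over $O(\log n)$ digits, so the saving disappears when the
primes are larger than about $\log n$. Bhowmick and Lovett
\cite[Appendix A]{BL} gave weak representations of OR whose degree bound does
not depend on the size of the primes. Those give matrices that are zero on the
diagonal and non-zero elsewhere. We need the zeros off the diagonal, and
converting by Fermat's theorem brings back the factor $p-1$ in the degree.

\subsubsection{Why is a new construction needed?}

The obstacle is not just the choice of polynomial. By Lemma \ref{barrier},
{\em every} bilinear 0-a-strong representation of $S_n^2$ modulo $pq$ needs
$n^{\Omega(1)}$ multiplications once $p,q\ge n^{\Omega(1)}$. We know of no
earlier $n^{o(1)}$ bound for $t_{pq}(n)$ in this range, which our theorem
passes by almost an exponential. Our construction never computes the indicator
of a residue class. It sees the modulus through an addition chain of
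logarithmic length.

\subsection{Earlier Results: Large Characteristic}

A given system of polynomial equations that is solvable in sufficiently large
characteristic is solvable over $\mathbb C$. Alon, Balla, Gishboliner, Mond
and Mousset \cite[Section 5]{ABGMM} note the consequence for minrank,
referring to Grosu and to Tao. Our lower bound is a quantitative use of this
principle. It combines the arithmetic Nullstellensatz of Krick, Pardo and
Sombra \cite{KPS} with the entrywise-product argument familiar from Haemers'
rank bound \cite{Haemers}.

Encoding a prime $p$ by $O(\log p)$ linear relations is a known device in
matroid theory; see Brylawski \cite{Bry}. The main work below is to turn such
an encoding into an almost maximal gap between ranks.

\section{Preliminaries}

\subsection{A-strong representations}

Throughout, $m=P_1P_2\cdots P_r$, where $r\ge2$ and the $P_i>1$ are powers of
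distinct primes. We write $\Z_m$ for the integers modulo $m$, and $[\,\cdot\,]$
for the 0--1 value of a statement.

\begin{definition}[\cite{G-mtx,G-defy}]
Let $f$ and $g$ be polynomials over $\Z_m$.
\begin{itemize}
\item $g$ is a {\em 1-a-strong representation} of $f$ if it reproduces each
non-zero coefficient of $f$ exactly, and each of its other coefficients is
divisible by some $P_i$.
\item $g$ is a {\em 0-a-strong representation} of $f$ if each coefficient of
$g$ agrees with that of $f$ modulo some $P_i$, and is zero modulo every $P_i$
for which they disagree.
\end{itemize}
Matrices of polynomials are represented entry by entry.
\end{definition}

The {\em rank} of a matrix $W$ over a commutative ring is the least $t$ such
that $W=UV^\top$, where $U$ and $V$ have $t$ columns. It is subadditive, and
submultiplicative under entrywise products. By the Chinese Remainder Theorem,
the rank over $\Z_m$ is the largest of the ranks modulo the $P_i$.

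\begin{definition}
A square matrix over $\Z_m$ is {\em admissible} if its diagonal entries are 1
and each of its other entries is divisible by some $P_i$. Let $t_m(n)$ be the
least rank of an admissible $n\times n$ matrix.
\end{definition}

Thus $W$ is admissible exactly when $x^\top Wy$ is a 1-a-strong representation
of $\sum_ix_iy_i$. Taking principal submatrices shows that $t_m(n)$ is
non-decreasing in $n$.

\begin{example}\label{crt}
Give the indices distinct two-digit names in base $\lceil\sqrt n\,\rceil$. Let
$W$ test equality of the first digits modulo $P_1$, and equality of the second
digits modulo $m/P_1$. Then $W$ is admissible, and so
$t_m(n)\le\lceil\sqrt n\,\rceil$.
\end{example}

\subsection{Previous results and their limit}

\begin{theorem}[Grolmusz \cite{G-mtx,G-defy}]
For fixed $m$,
$$t_m(n)\le\exp\Big(O\big((\log n)^{1/r}(\log\log n)^{1-1/r}\big)\Big).$$
\end{theorem}

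The proof subtracts a 0-a-strong representation of $S_n^2(x,y)$ from
$(\sum x_i)(\sum y_i)$. This cannot work for large primes.

\begin{lemma}\label{barrier}
Let $p<q$ be primes and $n\ge2$. If a 0-a-strong representation of
$S_n^2(x,y)$ modulo $pq$ is computed with $t$ bilinear multiplications, then
$t\ge\frac12\min\{p,\sqrt n\}$.
\end{lemma}

\begin{proof}
Reducing the coefficient matrix modulo $p$ and modulo $q$ gives 0--1 matrices
$A_p$ and $A_q$ with zero diagonals. Each off-diagonal position holds a 1 in
at least one of them.

Suppose that one of the two has rational rank at least $2t$, and take a
non-singular $2t\times2t$ submatrix. Its corank modulo the corresponding prime
is at least $t$, so its determinant is divisible by $p^t$ or $q^t$. By
Hadamard's inequality the determinant is at most $(2t)^t$ in absolute value.
Hence $p\le2t$.

Otherwise the complementary 0--1 matrices both have rational rank at most
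$2t$. Their entrywise product is the identity, so $n\le4t^2$.
\end{proof}

For the lower bound we use the following special case of
\cite[Theorem 1]{KPS}.

\begin{theorem}[Krick, Pardo, Sombra]\label{null}
Let $f_1,\ldots,f_s\in\Z[x_1,\ldots,x_\nu]$ have degree at most 2,
coefficients in $\{0,\pm1\}$, and no common complex zero. Then the ideal they
generate in $\Z[x_1,\ldots,x_\nu]$ contains a positive integer $a$ with
$$\ln a\le4\nu(\nu+1)2^\nu\big(\ln s+2(\nu+7)\ln(\nu+1)\big).$$
\end{theorem}

\section{Our result for the dot-product}

\subsection{Preliminaries}

In this section $P\ge2$ is any integer and $R=\Z[1/P]$. We build one matrix
over $\Z_P$ and another over $R$. The second can then be reduced modulo any
number coprime to $P$.

Let $G$ be a finite abelian group. For a ring-valued function $g$ on $G$, let
$\rk g$ be the rank of the matrix $(g(x-y))_{x,y\in G}$. We have
$\rk g\le|G|$, and composing $g$ with a group homomorphism into $G$ does not
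increase its rank.

A function on $G^T$ has {\em degree} at most $d$ if it is a sum of functions
that each depend on at most $d$ of the $T$ coordinates. The degree of a
product is at most the sum of the degrees. Grouping the summands by their sets
of coordinates gives
\begin{equation}\label{degrank}
\rk f\le2^T|G|^d\qquad\mbox{if }\deg f\le d.
\end{equation}

\begin{definition}
Functions $f:G\to\Z_P$ and $g:G\to R$ form a {\em separating pair} on $G$ if
$f(0)=1$, $g(0)=1$, and for every $z\ne0$ either $f(z)=0$ or $g(z)=0$.
\end{definition}

So $g(z)=[z=0]$ wherever $f(z)\ne0$. One may think of $g$ as a cheap but
faulty equality test, and of $f$ as a guard that vanishes whenever the test
errs.

The plan is as follows. Lemma \ref{identity} gives an equality test on $B$
blocks, built from tests of half-blocks, in which each term uses at most
$5B/3$ of them instead of $2B$. Its guard is a sum of functions of single
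blocks. We then treat the half-block tests in the same way, recursively. There
are about $\log P$ of them in each block, and multiplying their guards would
be too expensive. Lemma \ref{merge} merges these guards at a cost independent
of their number.

\subsection{An identity from an addition chain}

The binary expansion of $P$ gives integers $1=s_0<s_1<\cdots<s_L=P$ with
$L\le2\log P$, where each $s_j$ with $j\ge1$ is the sum of two earlier,
possibly equal, terms. Put
$$A=\{\pm s_0,\ldots,\pm s_L\},\qquad S=A\cup\{0\},\qquad M=|A|\le4\log(2P).$$
Let $w\ge1$ be an integer and $B=3w+1$. Take variables $\xi_{ia}$ for
$1\le i\le B$ and $a\in A$, and set $\xi_{i0}=0$. Define
$$\Lambda=\Big\{\sigma\in S^B:\ \sum_{i=1}^B\sigma_i\equiv1\pmod P\Big\},
\qquad\pi_\sigma=\prod_{i=1}^B(1-\xi_{i\sigma_i}).$$
Every monomial of $\pi_\sigma$ has at most one variable with each first index
$i$. Only such monomials occur below.

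\begin{lemma}\label{identity}
There are $\lambda_\sigma\in R$ such that all monomials of
$$\Gamma=1-\sum_{\sigma\in\Lambda}\lambda_\sigma\pi_\sigma$$
have degree at least $w+1$.
\end{lemma}

\begin{proof}
For a set $I$ of three indices, let $\mathcal U_I$ be the $R$-span of the
products $\prod_{i\in I}(1-\xi_{i\sigma_i})$ with $\sigma_i\in S$ and
$\sum_{i\in I}\sigma_i\equiv0\pmod P$. We claim that, for all $i\in I$ and
$a\in A$, it contains a polynomial
\begin{equation}\label{linear}
\xi_{ia}+(\mbox{terms of degree at least 2}).
\end{equation}
We have $1\in\mathcal U_I$. Subtracting a generator from 1 leaves a polynomial
with no constant term and with linear part $\sum_{i\in I}\xi_{i\sigma_i}$. So
it suffices to show that these linear parts span all linear forms in the
variables $\xi_{ia}$, $i\in I$.

Work modulo their span, and let $I=\{i,i',i''\}$. The permutations of the
triple $(a,-a,0)$ give $\xi_{ia}=-\xi_{i'',-a}=\xi_{i'a}$. Hence the class
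$\eta_a$ of $\xi_{ia}$ does not depend on $i$, and $\eta_{-a}=-\eta_a$. A step
$s=s'+s''$ of the chain gives the triple $(s',s'',-s)$, so
$\eta_s=\eta_{s'}+\eta_{s''}$. Therefore $\eta_a=a\eta_1$ for all $a\in A$.
Finally, the triple $(P,0,0)$ gives $P\eta_1=0$. As $P$ is invertible in $R$,
all $\eta_a$ vanish. This proves the claim.

Now let $\mathcal U$ be the $R$-span of $\{\pi_\sigma:\sigma\in\Lambda\}$, and
let $\mu$ be a monomial of degree $j$, where $0\le j\le w$. Place the $j$
first indices of its variables in $j$ disjoint triples, one in each. Since
$B\ge3j+1$, some index $i_0$ lies in none of the triples. Multiply
$1-\xi_{i_0,1}$ by the $j$ polynomials (\ref{linear}) belonging to the
variables of $\mu$. The product is in $\mathcal U$, and it equals $\mu$ plus
terms of higher degree. Starting from the polynomial 1, we can therefore
subtract elements of $\mathcal U$ to remove the terms of degree
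$0,1,\ldots,w$ in turn.
\end{proof}

\subsection{Merging the guards}

Maps between groups act on $T$-tuples coordinate by coordinate.

\begin{lemma}\label{merge}
Let $G,G'$ be finite abelian groups and $s\ge1$ an integer. For $a\in A$, let
$h_a:G'\to G$ be a homomorphism and $K_a$ a subgroup of $G'$. Suppose that
each non-zero element of $G'$ lies in $K_a$ for at most $s$ values of $a$.

Let $f:G^T\to\Z_P$ have degree at most $d$, with $f(0)=1$. Then there is an
$f^*:(G')^T\to\Z_P$ of degree at most $sd$, with $f^*(0)=1$, such that for
every $a\in A$,
$$z\in K_a^T\mbox{ and }f(h_az)=0\quad\Longrightarrow\quad f^*(z)=0.$$
\end{lemma}

\begin{proof}
We make the relevant values $f(h_az)$ eigenvalues of one $s\times s$ matrix,
and take its determinant.

By the Chinese Remainder Theorem we may treat each prime-power factor $p^e$ of
$P$ separately. Let $\mathcal O=\Z_{p^e}[X]/(\phi)$, where $\phi$ is monic of
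degree $M$ and irreducible modulo $p$. This is a local ring whose residue
field has $p^M\ge M$ elements. Choose $\theta_a\in\mathcal O$, $a\in A$, with
distinct residues, and put
$$u_a=(1,\theta_a,\ldots,\theta_a^{s-1})^\top.$$
For any $j\le s$ of these vectors, their first $j$ coordinates form an
invertible Vandermonde matrix. So their images under an $s\times s$ matrix can
be prescribed arbitrarily.

Consequently, for each $y\in G\setminus\{0\}$ and $v\in G'$ there is an
$s\times s$ matrix $\Phi_y(v)$ over $\mathcal O$ with
\begin{equation}\label{eigen}
\Phi_y(v)u_a=[h_av=y]\,u_a\qquad\mbox{whenever }v\in K_a.
\end{equation}
Indeed, for $v\ne0$ these are at most $s$ conditions. For $v=0$ all right-hand
sides vanish, and we take $\Phi_y(0)=0$.

The functions $1$ and $[\,\cdot=y]$, $y\ne0$, span all functions on $G$. Since
$f(0)=1$, we can therefore write
$$f(x)=1+\sum_{1\le|I|\le d}\ \sum_{y\in(G\setminus\{0\})^I}
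c_{I,y}\prod_{i\in I}[x_i=y_i].$$
For $z\in(G')^T$, define
$$F(z)=\mathrm{Id}+\sum_{1\le|I|\le d}\ \sum_{y\in(G\setminus\{0\})^I}
c_{I,y}\prod_{i\in I}\Phi_{y_i}(z_i),$$
with the factors in increasing order of $i$. The entries of $F$ have degree at
most $d$. So $\det F$ has degree at most $sd$, and $\det F(0)=1$.

If $z\in K_a^T$, then (\ref{eigen}) gives $F(z)u_a=f(h_az)u_a$. If also
$f(h_az)=0$, then multiplying by the adjugate gives $\det F(z)\cdot u_a=0$.
The first coordinate of $u_a$ is 1, so $\det F(z)=0$. Let $f^*(z)$ be the
coefficient of 1 in $\det F(z)$, in the basis $1,X,\ldots,X^{M-1}$ of
$\mathcal O$. Taking this coefficient is linear, so it preserves the degree
bound.
\end{proof}

\subsection{The recursion}

Let $\F$ be a field with $\ell$ elements. Degrees on $(\F^k)^T$ refer to the
$T$ coordinates, each of which lies in $\F^k$.

\begin{lemma}\label{step}
Let $k\ge0$ and $\ell\ge M(k+1)$. Suppose that $(f,g)$ is a separating pair on
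$(\F^k)^T$ with $\deg f\le d$ and $\rk g\le\rho$. Then there is a separating
pair $(f',g')$ on $(\F^{2k+2})^{BT}$ with
$$\deg f'\le T+B(2k+1)d,\qquad\rk g'\le(M+1)^B(\ell^T\rho)^{5B/3}.$$
\end{lemma}

\begin{proof}
Identify $G'=\F^{2k+2}$ with the polynomials over $\F$ of degree at most
$2k+1$. Choose distinct points $\omega_{aj}\in\F$ for $a\in A$ and
$0\le j\le k$, and put
$$K_a=\{v\in G':v(\omega_{a0})=0\},\qquad
h_av=\big(v(\omega_{a1}),\ldots,v(\omega_{ak})\big)\in\F^k.$$
A non-zero $v$ has at most $2k+1$ roots. So Lemma \ref{merge} applies with
$s=2k+1$ and gives a function $f^*$.

\medskip\noindent{\em One block.}
For a block $z\in(G')^T$ and $a\in A$, let
$$E_a(z)=[z\in K_a^T]\,[h_az=0],\qquad H_a(z)=[z\in K_a^T]\,g(h_az),$$
and let $H_0=H_1H_{-1}$. The subgroup $K_a^T$ has index $\ell^T$, so
$\rk H_a\le\ell^T\rho$ for $a\in A$.

If $E_a(z)=1$ for two values of $a$, then every coordinate of $z$ has $2k+2$
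roots, so $z=0$. We may thus define the {\em label} $\tau(z)\in S$ to be $a$
if $z\ne0$ and $E_a(z)=1$, and to be 0 in all other cases.

Suppose that $f^*(z)\ne0$. For each $a$ with $z\in K_a^T$ we have
$f(h_az)\ne0$, and hence $g(h_az)=[h_az=0]$. It follows that $H_a(z)=E_a(z)$
for all $a\in A$, and that $H_0(z)=[z=0]$. So the functions $\Delta_0=H_0$ and
$\Delta_a=H_0-H_a$ ($a\in A$) satisfy
\begin{equation}\label{delta}
\Delta_0(z)=[z=0],\qquad\Delta_a(z)=-[\tau(z)=a]
\qquad\mbox{if }f^*(z)\ne0.
\end{equation}

\medskip\noindent{\em The new pair.}
For a sequence $\mathbf z=(z^1,\ldots,z^B)$ of blocks, define
\begin{align*}
f'(\mathbf z)&=\Big(1-\sum_{i=1}^B\tau(z^i)\Big)\prod_{i=1}^Bf^*(z^i)
\ \in\Z_P,\\
g'(\mathbf z)&=\prod_{i=1}^B\Delta_0(z^i)
-\sum_{\sigma\in\Lambda}\lambda_\sigma\prod_{i=1}^B\Delta_{\sigma_i}(z^i)
\ \in R,
\end{align*}
with the coefficients of Lemma \ref{identity}. The first factor of $f'$ has
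degree at most $T$, which gives the stated degree bound. Clearly $f'(0)=1$.
Each $\sigma\in\Lambda$ has a non-zero entry, so (\ref{delta}) gives
$g'(0)=1$.

Let $\mathbf z\ne0$ and $f'(\mathbf z)\ne0$. Then (\ref{delta}) holds in every
block, and $\sum_i\tau(z^i)\not\equiv1\pmod P$. The first product in $g'$
vanishes because $\mathbf z\ne0$. The product belonging to $\sigma$ can be
non-zero only if $\sigma_i=\tau(z^i)$ for all $i$, and this sequence is not in
$\Lambda$. Hence $g'(\mathbf z)=0$, and the pair is separating.

\medskip\noindent{\em The rank of $g'$.}
For $\mu\in S^B$, let $\gamma_\mu$ be the coefficient of
$\prod_{i:\mu_i\ne0}\xi_{i\mu_i}$ in $\Gamma$. The definition of $g'$ is that
of $\Gamma$, with $1$ and $\xi_{ia}$ in the $i$th factor replaced by
$H_0(z^i)$ and $H_a(z^i)$. Expanding gives
$$g'(\mathbf z)=\sum_{\mu\in S^B}\gamma_\mu\prod_{i=1}^BH_{\mu_i}(z^i).$$
If $\gamma_\mu\ne0$, then at least $w+1$ entries of $\mu$ are non-zero. A
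non-zero entry contributes one factor $H_a$ with $a\in A$, and a zero entry
contributes two. So each of the at most $(M+1)^B$ terms has at most
$$2B-(w+1)=5w+1\le5B/3$$
such factors, each of rank at most $\ell^T\rho$.
\end{proof}

It remains to iterate. The point is that neither the number of iterations nor
$B$ has to depend on $P$.

\begin{theorem}\label{pair}
For $0<\varepsilon\le1$ there is a $C=\exp(O(\log^3(2/\varepsilon)))$ with the
following property. For all $P\ge2$ and $n\ge1$, some finite vector space over
$\F_2$ with at least $n$ elements carries a separating pair $(f,g)$ with
$$\rk f,\ \rk g\ \le\ n^\varepsilon(\log(2P))^C.$$
\end{theorem}

\begin{proof}
Let $J$ be the least positive integer with $2(5/6)^J\le\varepsilon$. Put
$$k_j=2^{j+1}-2,\qquad c_j=4\big((5/3)^j-1\big),\qquad k=k_J,\qquad c=c_J.$$
Take $w=k^{J+1}$, $B=3w+1$ and $T=B^J$. Let $\ell$ be the least power of 2
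with $\ell\ge2^JMn^{1/(kT)}$. Then $\ell\ge M+1$, and $\ell\ge M(k_j+1)$ for
all $j<J$.

We show that for $0\le j\le J$ there is a separating pair $(f_j,g_j)$ on
$(\F^{k_j})^{B^j}$ with
$$\deg f_j\le k^jB^{j-1},\qquad\rk g_j\le\ell^{c_jB^j}.$$
For $j=0$ the group is trivial, and the constants $f_0=1$, $g_0=1$ will do.
For $j<J$, apply Lemma \ref{step}. Since $2k_j+2=k_{j+1}\le k$,
$$\deg f_{j+1}\le B^j+(k-1)k^jB^j\le k^{j+1}B^j.$$
Also,
$$\log_\ell\rk g_{j+1}\le B+\tfrac53(1+c_j)B^{j+1}
\le\big(\tfrac83+\tfrac53c_j\big)B^{j+1}=c_{j+1}B^{j+1}.$$

The last group has $\ell^{kT}\ge n$ elements. The choice of $B$ gives
$k\deg f_J\le T$, so (\ref{degrank}) gives $\rk f_J\le2^T\ell^T\le\ell^{2T}$.
As $c\ge2$, both ranks are at most $\ell^{cT}$. Now
$$\frac ck=2\,\frac{(5/3)^J-1}{2^J-1}\le2(5/6)^J\le\varepsilon,$$
and, because $M\le4\log(2P)$ and $\log(2P)\ge2$,
$$\ell\le2^{J+1}Mn^{1/(kT)}\le(\log(2P))^{J+4}\,n^{1/(kT)}.$$
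So we may take $C=(J+4)cT$. Finally, $\log T=O(J^3)$ and
$J=O(\log(2/\varepsilon))$.
\end{proof}

\begin{theorem}\label{upper}
Let $\varepsilon$ and $C$ be as in Theorem \ref{pair}. For every $n$ and every
non-prime-power $m=P_1\cdots P_r$, with $P=\min_iP_i$,
$$t_m(n)\le n^\varepsilon(\log(2P))^C\le n^\varepsilon(\log m)^C.$$
In particular, $t_m(n)=n^{o(1)}$ whenever $\log P=n^{o(1)}$, however large the
other factors of $m$ are.
\end{theorem}

\begin{proof}
Take the pair $(f,g)$ of Theorem \ref{pair} and distinct elements
$x_1,\ldots,x_n$ of its group. Since $P$ is invertible modulo $m/P$, we can
define $W$ by
$$W_{ij}\equiv f(x_i-x_j)\pmod P,\qquad W_{ij}\equiv g(x_i-x_j)\pmod{m/P}.$$
This matrix is admissible, and its rank is at most $\max\{\rk f,\rk g\}$. If
$\log P=n^{o(1)}$, the bound is $n^{\varepsilon+o(1)}$ for every fixed
$\varepsilon$, which proves the last statement.
\end{proof}

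The {\em minrank} of a graph over a field is the least rank of a matrix with
non-zero diagonal entries and with zeros at all pairs of distinct non-adjacent
vertices. The following corollary extends the separation of \cite{LS} to
growing characteristics.

\begin{corollary}\label{minrank}
Let $P\ge2$ be any integer, and let $t=n^\varepsilon(\log(2P))^C$ be as in
Theorem \ref{pair}. Some undirected graph on $n$ vertices has minrank at most
$t$ over every field whose characteristic is a prime divisor of $P$, and at
least $n/t$ over every other field.
\end{corollary}

\begin{proof}
Take $n$ elements of the group in Theorem \ref{pair}, and join distinct $x,y$
when $f(x-y)\ne0$. This is symmetric, as the group has exponent 2. Reducing
$(f(x-y))$ modulo a prime divisor of $P$ gives the upper bound. Every other
field receives a homomorphism from $R$. Over such a field, the entrywise
product of $(g(x-y))$ with any matrix in the definition of minrank is diagonal
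of rank $n$. This gives the lower bound.
\end{proof}

\section{Our lower bound}

The bounds in this section apply to all admissible matrices, with no
assumption on their structure or their coefficients.

\begin{theorem}\label{lower}
There is an absolute constant $\beta\ge1$ such that for all integers $r\ge2$
and $t\ge1$ there is a positive integer $D_{r,t}$ with
$$\log D_{r,t}\le2^{\beta t^{2r}}$$
and the following property. If $m=P_1\cdots P_r$, no $P_i$ divides $D_{r,t}$,
and $t_m(n)\le t$, then $n\le t^r$.
\end{theorem}

\begin{proof}
Let $N=t^r+1$. For each set $\Omega$ of off-diagonal positions of an
$N\times N$ matrix, consider the system
$$(UV^\top)_{jj}-1=0\quad(1\le j\le N),\qquad
(UV^\top)_{jj'}=0\quad((j,j')\in\Omega),$$
whose unknowns are the entries of the $N\times t$ matrices $U,V$. It has $2Nt$
unknowns and at most $N^2$ quadratic equations, with coefficients in
$\{0,\pm1\}$.

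If the system has no complex solution, Theorem \ref{null} gives a positive
integer $a_\Omega$ in its ideal with $\log a_\Omega\le2^{O(Nt)}$. Such a
system can be solvable modulo $P_i$ only if $P_i$ divides $a_\Omega$. Let
$D_{r,t}$ be the product of all these $a_\Omega$. There are at most $2^{N^2}$
of them, and $t\le N\le2t^r$, so $D_{r,t}$ has the stated size.

Suppose that no $P_i$ divides $D_{r,t}$, that $t_m(n)\le t$, and that
$n\ge N$. Take an admissible $N\times N$ matrix $W$ of rank at most $t$. Let
$\Omega_i$ be the set of off-diagonal positions where $W$ is divisible by
$P_i$. The system for $\Omega_i$ is solvable modulo $P_i$, so it must also
have a complex solution. This gives a complex matrix $W_i$ of rank at most
$t$, with ones on the diagonal and zeros on $\Omega_i$.

The sets $\Omega_i$ cover all off-diagonal positions. Hence the entrywise
product of $W_1,\ldots,W_r$ is the identity, and $N\le t^r$, a contradiction.
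\end{proof}

Put $\gamma=(2\beta)^{-1/4}$. Call a $b$-bit prime {\em exceptional} if it
divides $D_{2,t}$ for some $t\le\gamma b^{1/4}$. Each of these integers has at
most $\log D_{2,t}\le2^{b/2}$ prime divisors. So at most $b2^{b/2}$ of the
$\Omega(2^b/b)$ primes with $b$ bits are exceptional. The definition does not
depend on $n$.

\begin{corollary}\label{almost}
Let $p,q$ be distinct non-exceptional $b$-bit primes. Then for every $n$,
$$t_{pq}(n)\ge\min\{\sqrt n,\ \gamma b^{1/4}\}.$$
If moreover $b\ge2\beta n^2$, then $t_{pq}(n)=\lceil\sqrt n\,\rceil$.
\end{corollary}

\begin{proof}
Let $t=t_{pq}(n)$. If $t\le\gamma b^{1/4}$, then neither prime divides
$D_{2,t}$, and Theorem \ref{lower} gives $t\ge\sqrt n$. This proves the
inequality. When $b\ge2\beta n^2$ the minimum is $\sqrt n$, and Example
\ref{crt} gives the matching upper bound.
\end{proof}

\section{Our result for matrix compression and matrix multiplication}

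Let $X$ and $Y$ be $n\times n$ matrices of distinct variables. Let
$\mathrm{Store}_m(n)$ be the least number of linear forms in the entries of
$X$ from which a linear map recovers a 1-a-strong representation of $X$. Let
$\mathrm{Mult}_m(n)$ be the least number of multiplications in a division-free
arithmetic circuit over $\Z_m$, of any depth, that computes a 1-a-strong
representation of $XY$. As in \cite{G-defy}, multiplications by constants are
free.

The two upper bounds in the next lemma are the constructions of
\cite{G-defy}; we include their short verification.

\begin{lemma}\label{reduce}
With $t=t_m(n)$,
$$t\le\mathrm{Store}_m(n)\le t^2,\qquad t/2\le\mathrm{Mult}_m(n)\le t^3.$$
\end{lemma}

\begin{proof}
Let $W=UV^\top$ be admissible, where $U$ and $V$ are $n\times t$. Store the
$t\times t$ matrix $V^\top XU$, and recover $U(V^\top XU)V^\top=WXW$. The
coefficient of $x_{i'j'}$ in entry $(i,j)$ is $W_{ii'}W_{j'j}$. It is 1 if
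$(i',j')=(i,j)$, and otherwise it is divisible by one of $P_1,\ldots,P_r$.

For the product, compute
$$U(V^\top XU)(V^\top YU)V^\top=WXWYW$$
with $t^3$ multiplications. The coefficient of $x_{i'j}y_{j'k'}$ in entry
$(i,k)$ is $W_{ii'}W_{jj'}W_{k'k}$, and the same reasoning applies.

Conversely, composing the storing and recovering maps gives an admissible
$n^2\times n^2$ matrix. So $\mathrm{Store}_m(n)\ge t_m(n^2)\ge t$.

Finally, consider a circuit with $s$ multiplications. Let $L_j,L'_j$ be the
homogeneous linear parts of the two inputs of the $j$th multiplication. By
induction on the gates, the homogeneous quadratic part of every gate is a
linear combination of $L_1L'_1,\ldots,L_sL'_s$. In output $(1,1)$, the
coefficients of the monomials $x_{1i}y_{i'1}$ form an admissible $n\times n$
matrix. Each $L_jL'_j$ contributes a matrix of rank at most 2 to it, so
$t\le2s$.
\end{proof}

We can now state the threshold.

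\begin{theorem}\label{main}
Let $m=m(n)$ be a sequence of non-prime-power moduli.
\begin{itemize}
\item[(i)] If $\log m=n^{o(1)}$, then $\mathrm{Store}_m(n)=n^{o(1)}$ and
$\mathrm{Mult}_m(n)=n^{o(1)}$.
\item[(ii)] Suppose that each $m$ is the product of two distinct
non-exceptional primes of equal bit length. If $\mathrm{Store}_m(n)=n^{o(1)}$
or $\mathrm{Mult}_m(n)=n^{o(1)}$, then $\log m=n^{o(1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem \ref{upper} and Lemma \ref{reduce}. In part
(ii), let $b$ be the bit length of the two primes. Lemma \ref{reduce} gives
$t_m(n)=n^{o(1)}$, so $t_m(n)<\sqrt n$ for large $n$. By Corollary
\ref{almost},
$$\log m\le2b\le2\big(t_m(n)/\gamma\big)^4=n^{o(1)}.$$
\end{proof}

\begin{thebibliography}{99}

\bibitem{Alon} N. Alon. The Shannon capacity of a union.
{\em Combinatorica} 18 (1998), 301--310.

\bibitem{ABGMM} N. Alon, I. Balla, L. Gishboliner, A. Mond and F. Mousset.
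The minrank of random graphs over arbitrary fields. arXiv:1809.01873.

\bibitem{BBR} D. A. M. Barrington, R. Beigel and S. Rudich. Representing
Boolean functions as polynomials modulo composite numbers.
{\em Computational Complexity} 4 (1994), 367--382.

\bibitem{BL} A. Bhowmick and S. Lovett. Nonclassical polynomials as a barrier
to polynomial lower bounds. arXiv:1412.4719.

\bibitem{Bry} T. Brylawski. Finite prime-field characteristic sets for planar
configurations. {\em Linear Algebra Appl.} 46 (1982), 155--176.

\bibitem{FW} P. Frankl and R. M. Wilson. Intersection theorems with geometric
consequences. {\em Combinatorica} 1 (1981), 357--368.

\bibitem{G-sym} V. Grolmusz. Computing elementary symmetric polynomials with a
sublinear number of multiplications. arXiv:cs/0207009.

\bibitem{G-mtx} V. Grolmusz. Near quadratic matrix multiplication modulo
composites. arXiv:cs/0301004.

\bibitem{G-defy} V. Grolmusz. Defying dimensions mod 6. arXiv:cs/0307020.

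\bibitem{Haemers} W. Haemers. On some problems of Lov\'asz concerning the
Shannon capacity of a graph. {\em IEEE Trans. Inform. Theory} 25 (1979),
231--232.

\bibitem{KPS} T. Krick, L. M. Pardo and M. Sombra. Sharp estimates for the
arithmetic Nullstellensatz. {\em Duke Math. J.} 109 (2001), 521--598.
arXiv:math/9911094.

\bibitem{LS} E. Lubetzky and U. Stav. Non-linear index coding outperforming
the linear optimum. arXiv:0806.1919.

\end{thebibliography}

\end{document}
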